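# ON THE COST OF INFERRING COUNTER MACHINE STRATEGIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Swart and Richards showed that a counter machine strategy for a repeated game can be identified by playing against it. We determine how much play is needed when the opponent can be reset and a bound n on its number of states is known. The machines are deterministic, make one transition per move, and change the counter by at most one at each transition. For the Prisoner's Dilemma, $n^{(3/2+o(1))n}$ tournaments are necessary and $n^{(3/2+o(1))n}$ moves are sufficient. For a game with a fixed number $k\ge2$ of moves, 3/2 becomes $k-1/2$. The cost is thus roughly the square root of the number of machines. The lower bound holds for randomized procedures, and even for the task of making the opponent cooperate once.

## 1. INTRODUCTION

In the Prisoner's Dilemma, players X and Y each choose to cooperate (C) or to defect (D). Figure 1 gives the payoff to X, where $T>R>P>S$. A sequence of such games is a *tournament*.

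| | Y plays C | Y plays D |
|---|---|---|
| X plays C | R | S |
| X plays D | T | P |

Figure 1

Suppose that Y is a machine which X cannot inspect, but which X may reset to begin a new tournament. One troublesome opponent is Moore's combination lock [MOOR56].

LOCK: Defect, unless X begins the tournament with a certain secret word. After that word, cooperate forever.

With $n$ states the secret can have length $n-2$. Each tournament tests only one guess, so X needs about $2^n$ tournaments. Up to a polynomial factor, no finite-state strategy is harder to identify [VASI73, ANGL81].

Swart and Richards [SWAR86] also allowed Y a counter. They identify such a strategy by listing all machines and eliminating them one test at a time, and they suggest resets as one way to recover from irreversible moves. With resets and a known bound $n$, elimination takes at most one tournament per machine, which is $n^{(3+o(1))n}$ in all. This leaves two questions.

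1) Can a counter machine be much harder to identify than a combination lock?
2) How far can elimination be improved?

We answer both by showing that the true cost is $n^{(3/2+o(1))n}$. For any fixed number $k\ge 2$ of moves it is $n^{(k-1/2+o(1))n}$, while there are $n^{(2k-1+o(1))n}$ machines. Section 3 gives the upper bound. Section 4 gives the main construction, a family of locks which meets that bound. Section 5 shows that the number of moves keeps the same exponent if the opponent is known to be strongly connected, or if its counter is visible.

## 2. TERMINOLOGY

Fix a set $\Sigma$ of $k\ge2$ moves which includes C and D. Constants in $O(\cdot)$ may depend on $k$, and logarithms are to base 2.

A *counter machine* (CM) strategy is described as in the diagrams of [SWAR86]. Each state is labeled with the move Y makes there. Given the state, the move of X, and whether the counter is zero, a transition selects the next state and adds $-1$, $0$ or $1$ to the counter. A zero counter is never decremented. We speak of *zero transitions* and *nonzero transitions* according to the outcome of the test. The nonzero transitions, with their moves and counter actions, form the *upper graph*. A machine with fewer than $n$ states counts as an $n$-state machine, since unused states can be added.

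A *configuration* is a pair $(q,h)$ of a state and a counter value. Every tournament begins in the start state with counter zero. The *response* $Y(w)$ is the move Y makes after X has played the word $w$. Two strategies are *equivalent* if all their responses agree. A procedure *identifies* Y if, given $n$, it plays finitely many finite tournaments with Y and then names an equivalent machine.

The upper bound uses two published results. The lower bound uses neither.

**Fact 1** (Böhm, Göller and Jančar [BOHM13, Theorem 2]). There is a polynomial $g$ such that two $n$-state CM strategies are equivalent whenever their responses agree on all words of length at most $g(n)$.

That result concerns languages. We apply it to $\{w:Y(w)=y\}$ for each move $y$.

**Fact 2** (Chistikov et al. [CHIS19, Theorem 2.2]). If $(q',h')$ is reachable from $(q,h)$ in a one-counter system with $n$ states, then it is reachable in at most $14n^2+n\max(h,h')$ steps.

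## 3. INFERENCE WITH RESETS

In the language of learning theory, we identify a machine from membership queries alone. Algorithms for learning counter machines, such as those of Bruyère, Pérez and Staquet [BRUY22] and of Mathew, Penelle and Sreejith [MATH25], also use a teacher who supplies counterexamples to wrong guesses. With minimal counterexamples the latter algorithm runs in polynomial time. Without such a teacher, we know of no earlier bounds better than those given by the combination lock and by elimination.

We begin by counting.

**Lemma 1.** Up to renaming of states, there are at most $n^{(k-1)n}2^{O(n)}$ upper graphs on $n$ states, and there are $n^{(2k-1)n}2^{O(n)}$ CM strategies with $n$ states.

**Proof:** Deleting the cycle edges from the graph of a map on $n$ points leaves a forest. Up to renaming, the map is therefore determined by an ordered forest and a grouping of consecutive roots into cycles. There are at most $4^n2^n$ possibilities.

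An upper graph consists of $k$ maps and a machine of $2k$ maps, together with labels which can be chosen in $2^{O(n)}$ ways. Rename the states to put the first map in standard form. Each other map has $n^n$ possibilities, which gives the upper bounds. The number of machines up to renaming is also at least $n^{2kn}/n!\ge n^{(2k-1)n}$. □

The zero transitions account for a factor $n^{kn}$ in this count. For the purpose of reaching a configuration, we can replace that factor by $n^{n/2}$. As in [CHIS19], we look at a path on which the counter is zero as seldom as possible.

**Lemma 2.** Given $n$, one can compute a set $U$ of at most $n^{(k-1/2)n}2^{O(n)}$ words of polynomial length with the following property. In every $n$-state CM, every reachable configuration with counter at most $g(n)$ is reached from the start by a word of $U$.

**Proof:** Rename the states so that the upper graph $G$ belongs to a fixed list of the size given by Lemma 1. Say that $(a,1)$ is *connected* to $(q,h)$ if some word leads from the first to the second by nonzero transitions alone. Let $w_G(a,q,h)$ be the lexicographically first shortest such word. It depends on the machine only through $G$. By Fact 2, its length is polynomial when $h\le g(n)$.

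Among the paths from the start to the target $(q,h)$, take one with the fewest zero-counter configurations and, subject to that, the shortest. It repeats no configuration. Cut it at each zero-counter configuration. There are at most $n$ pieces, and all end with a zero counter except for a final unfinished piece when $h>0$.

Call a finished piece *long* if it has at least three moves. The configurations just after its first move and just before its last are distinct, and both have counter 1. Only $n$ configurations have counter 1, so the number $r$ of long pieces is at most $n/2$.

Let the $i$th long piece reach $(a_i,1)$ on its first move and end at $(b_i,0)$. The $a_i$ are distinct, and so are the $b_i$. If $(a_i,1)$ were connected to $(b_j,0)$ for some $j>i$, we could skip $(b_i,0)$ and obtain a path with fewer zero counters. The connection relation between the $a$'s and the $b$'s is therefore triangular, and its only perfect matching pairs $a_i$ with $b_i$. Consequently $G$, the sequence $a_1,\dots,a_r$, and the *unordered* set $\{b_1,\dots,b_r\}$ determine every $b_i$.

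In the $i$th long piece, replace everything after the first move by $w_G(a_i,b_i,0)$. Do the same in the unfinished piece, using the appropriate $w_G(a,q,h)$. The resulting word still reaches the target. It is determined by:

- the graph $G$;
- the sequence of $a$'s, for which there are at most $2n^{n/2}$ choices;
- the set of $b$'s, for which there are at most $2^n$ choices;
- the triple $(a,q,h)$, if there is an unfinished piece;
- a string of length at most $2n$ over $\Sigma\cup\{*\}$ which lists the remaining moves, with $*$ marking each replacement.

Let $U$ contain the empty word and all words which have such a description with $h\le g(n)$. □

Angluin [ANGL81] showed that a finite automaton can be identified efficiently from words reaching all of its states. Her method adapts to our set $U$.

**Theorem 1.** A deterministic procedure with resets identifies every $n$-state CM strategy in at most $n^{(k-1/2)n}2^{O(n)}$ moves.

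**Proof:** Keep a set $V$ of words, at first containing only the empty word. Write $\mathrm{row}_Y(w)=(Y(wv))_{v\in V}$. By playing tournaments, find $\mathrm{row}_Y(u)$ and $\mathrm{row}_Y(ux)$ for all $u\in U$ and $x\in\Sigma$. If two words $u,u'\in U$ have equal rows but $Y(uxv)\ne Y(u'xv)$ for some $x\in\Sigma$ and $v\in V$, add $xv$ to $V$ and repeat. Otherwise stop, and name any $n$-state machine $Y'$ which agrees with all the observations.

Each addition increases the number of distinct rows among the words of $U$. These words have polynomial length, so they reach only polynomially many configurations of Y. Hence there are polynomially many additions, and the total number of moves is $|U|$ times a polynomial.

We show by induction that $\mathrm{row}_Y(w)=\mathrm{row}_{Y'}(w)$ whenever $|w|\le g(n)$. This holds for the empty word, which is in $U$. Suppose it holds for $w$, with $|w|<g(n)$. Choose $u\in U$ reaching the same configuration of Y as $w$ does. Choose $u'\in U$ in the same way for $Y'$. Then
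$$\mathrm{row}_Y(u)=\mathrm{row}_Y(w)=\mathrm{row}_{Y'}(w)=\mathrm{row}_{Y'}(u')=\mathrm{row}_Y(u').$$
Since the procedure has stopped, every $x\in\Sigma$ satisfies
$$\mathrm{row}_Y(wx)=\mathrm{row}_Y(ux)=\mathrm{row}_Y(u'x)=\mathrm{row}_{Y'}(u'x)=\mathrm{row}_{Y'}(wx).$$
This completes the induction. The empty word is in $V$, so Fact 1 shows that Y and $Y'$ are equivalent. □

## 4. COUNTER LOCKS

Lemma 2 tells us what a hardest lock must look like. To open it, X must be forced to raise and empty the counter about $n/2$ times. X must also be forced to use almost all of the $kn$ nonzero transitions. A finite-state lock cannot force this, since a shortest opening word leaves each state only once.

We first build a small graph, the *terrain*, which can enforce both requirements. We then take many copies of it and join them by secret permutations. Three familiar devices appear. The gates below are Moore's locks. The use of convexity to make paths unique goes back to Behrend [BEHR46] and is standard for distance preservers [COPP06]. Joining copies of a graph by permutations is the covering construction of Gross and Tucker [GROS77].

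### The terrain

Let $n$ be large, and put
$$\ell=\lceil\log n\rceil,\qquad H=L=\ell^2,\qquad E=2(k-1)H,\qquad A=\ell H,\qquad W=\ell LE^2 .$$
The terrain is a directed acyclic graph. Each vertex has an integer *level*, and each edge changes the level by at most one.

There is one *hill* for each quadruple of integers $(i,b,p,q)$ with
$$1\le i\le L,\qquad E<b\le E+A,\qquad 1\le p,q\le W.$$
We call $i$ its *layer* and $b$ its *base*. A hill is the directed path shown in Figure 2. Each of its two *gates* is a run of $\ell$ vertices at one level.

| vertices, in order | foot gate | $u_1,\dots,u_H$ | top gate | $d_1,\dots,d_H$ |
|---|---|---|---|---|
| levels | $b$ | $b+1,\dots,b+H$ | $b+H$ | $b+H-1,\dots,b$ |

Figure 2

In layer 1, each hill is preceded by its own *ramp*, a path with levels $1,2,\dots,b-1$. In layer $L$, each hill is followed by its own ramp with levels $b-1,\dots,1,0$.

The remaining edges are *exits*. Fix a bijection between the numbers $e\in\{1,\dots,E\}$ and the triples
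$$(\varepsilon,j,c)\in\{0,1\}\times\{1,\dots,H\}\times\{1,\dots,k-1\}.$$
Exit number $e$ of hill $(i,b,p,q)$ is defined as follows.

- If $i+\varepsilon$ is even, it goes from $u_j$ to the first vertex of the top gate of hill $(i+1,\;b-(H-j),\;p+e,\;q+e^2)$.
- If $i+\varepsilon$ is odd, it goes from $d_j$ to the first vertex of the foot gate of hill $(i+1,\;b+(H-j),\;p+e,\;q+e^2)$.

An exit is omitted if its target hill does not exist. Exits preserve the level. Each vertex has at most $k-1$ exits, and hence at most $k$ outgoing edges.

An *excursion* is a path which ends as soon as it falls below the level of its first vertex. We single out certain excursions, called *routes*.

*Local routes.* For each hill and each $j$, follow the hill from $u_j$ to $d_{H+1-j}$.

*Through routes.* Take a number $e\le E$ and a hill of layer 1 with $E+H<b\le E+A-H$ and $p,q\le W-LE^2$. Start on its ramp at level $e$. Take exit number $e$ in every layer before the last, and descend the final ramp to level $e-1$.

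These through routes exist. The bases along one of them alternate between $b$ and a single number within $H$ of $b$, and $p$ and $q$ each grow by less than $LE^2$. If the route enters a hill at the top gate, its next exit is from a vertex $d_j$, which lies ahead. It is an excursion because all vertices outside the ramps have level greater than $E$.

Distinct routes have distinct first vertices and distinct last vertices. Distinct through routes also use disjoint sets of exits. Indeed, a through route is determined by $e$ and any one of its hills, and these can be read from either endpoint or from any of its exits.

List the routes as $\rho_1,\dots,\rho_M$ in any order which satisfies two conditions. Local routes occur in order of decreasing layer. For each $e$, the through routes with number $e$ occur in order of increasing $2ep-q$, evaluated at their first hills. Ties are broken arbitrarily. Let $\alpha_s$ and $\omega_s$ be the first and last vertices of $\rho_s$.

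**Lemma 3.** If an excursion leads from $\alpha_s$ to $\omega_{s'}$, then either it is $\rho_s$ or $s'<s$.

**Proof:** An excursion ends exactly one level below its start. Local routes end above level $E$, and a through route with number $e$ ends at level $e-1$. So either $\rho_s$ and $\rho_{s'}$ are both local, or both are through routes with the same $e$.

Suppose they are local. If the excursion takes no exit, it is $\rho_s$. If it takes an exit, it ends in a higher layer, and so $s'<s$.

Suppose they are through routes. Then the excursion takes one exit from each layer before the last. Let their numbers be $e_1,\dots,e_{L-1}$. Along the excursion, the quantity $\phi=2ep-q$ increases by
$$\sum_i(2ee_i-e_i^2)=(L-1)e^2-\sum_i(e-e_i)^2 .$$
Along $\rho_{s'}$ it increases by $(L-1)e^2$. The two paths end in the same hill, so
$$\phi(\alpha_{s'})=\phi(\alpha_s)-\sum_i(e-e_i)^2 .$$
If every $e_i$ equals $e$, the excursion is $\rho_s$. Otherwise $\phi(\alpha_{s'})<\phi(\alpha_s)$, and so $s'<s$. □

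Let $m$ be the number of vertices, and let $F$ be the number of exits which lie on routes. Then
$$m\le AW^2\bigl(L(2H+2\ell)+2(E+A)\bigr)=2HLAW^2\,(1+O(1/\ell)),$$
$$M\ge HLAW^2,$$
$$F=(L-1)E(A-2H)(W-LE^2)^2=2(k-1)HLAW^2\,(1-O(1/\ell)).$$
It follows that
$$m=O(\ell^{21})\qquad\text{and}\qquad M+F\ge\bigl(k-\tfrac12-O(1/\ell)\bigr)\,m. \tag{1}$$

### The locks

Put $N=\lfloor(n-3)/m\rfloor$. Fix a set $Z$ of $N$ words from $\{C,D\}^\ell$ and one word $z^*\in Z$. At each vertex outside the gates, label the outgoing edges with distinct moves.

A *key* consists of:

1. a permutation $\pi_f$ of $Z$ for each exit $f$ which lies on a route;
2. for each route $\rho_s$, an ordering $z_{s,1},\dots,z_{s,N}$ of $Z$ with $z_{s,N}=z^*$.

For every other edge $f$, let $\pi_f$ be the identity. Let $y_{s,r}$ be the word which the permutations along $\rho_s$, applied in succession, carry to $z_{s,r}$.

The lock belonging to a key has a start state, absorbing states ALL C and ALL D, and a state $(v,z)$ for each vertex $v$ and each $z\in Z$. This makes at most $n$ states. We call $z$ the *register*. The lock cooperates in ALL C and defects everywhere else.

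When the counter is nonzero, the lock moves along the terrain. Outside a gate, the move of X selects the edge with that label. At the $j$th vertex of a gate, the only edge is taken if the move of X is the $j$th letter of the register. Taking an edge $f$ from $v$ to $v'$ changes $(v,z)$ to $(v',\pi_f(z))$ and adds the change of level to the counter.

When the counter is zero, the move C has the following effects.

| from | to | counter action |
|---|---|---|
| start | $(\alpha_1,y_{1,1})$ | +1 |
| $(\omega_s,z_{s,r})$, for $r<N$ | $(\alpha_s,y_{s,r+1})$ | +1 |
| $(\omega_s,z^*)$, for $s<M$ | $(\alpha_{s+1},y_{s+1,1})$ | +1 |
| $(\omega_M,z^*)$ | ALL C | 0 |

We call the transitions in the first, third and fourth rows *promotions*. Every transition not yet specified leads to ALL D and leaves the counter unchanged, as do the loops at the two absorbing states. A word *opens* the lock if it leads from the start to ALL C.

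Notice that the lock arrives at $\alpha_s$ with counter 1, after which the counter rises and falls with the level. The counter therefore returns to zero exactly when an excursion is completed.

**Lemma 4.** Each lock is opened by a word of length $O(nm)$. No word opens two locks with different keys.

**Proof:** To open a lock, follow $\rho_1$ $N$ times, then $\rho_2$ $N$ times, and so on. Play C whenever the counter is zero, and spell out the register at each gate. Since $M\le m$, this takes $O(NMm)=O(nm)$ moves.

Now let $w$ be any word which opens a lock Y. Until Y opens, its run consists of excursions from some $\alpha_s$ to some $\omega_{s'}$, separated by zero transitions. By Lemma 3, the route index can increase only at a promotion, and then only by one.

Fix $s$. Consider the first promotion out of $\omega_s$, and the last promotion into $\alpha_s$ before it. Between these two the index cannot exceed $s$. It cannot fall below $s$ either, since returning would require another promotion into $\alpha_s$. By Lemma 3, every excursion in this interval is $\rho_s$ itself. Thus Y follows $\rho_s$ exactly $N$ times, starting with registers $y_{s,1},\dots,y_{s,N}$ and ending with registers $z_{s,1},\dots,z_{s,N}$. Call this interval *round* $s$.

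Suppose that $w$ also opens $Y'$. Neither lock enters ALL D, so whenever either passes through a gate, its register equals the $\ell$ moves played there. We claim that, until they open, Y and $Y'$ are always at the same vertex with the same counter.

The claim follows by induction on time. Both locks move first to $\alpha_1$. When the counter is nonzero, the next vertex and counter are determined by the present ones and the move. When the counter is zero, both are at some $\omega_s$. Both have passed through the top gate of that hill and have taken no exit since, so their registers are equal. Hence either both are promoted or both return to $\alpha_s$. This proves the claim.

In particular, round $s$ of Y is also round $s$ of $Y'$, and the two registers agree at every gate. The last gates of the $N$ passes show that the two keys have the same ordering $z_{s,1},\dots,z_{s,N}$.

Finally, let $f$ be an exit on $\rho_s$. The register just before $f$ is the one spelled at the preceding gate of $\rho_s$. The register just after $f$ is spelled at the gate which $f$ enters. During round $s$, the first of these takes every value in $Z$. So the two keys have the same permutation $\pi_f$. As $s$ was arbitrary, the keys are equal. □

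**Theorem 2.** For every sufficiently large $n$ there is a family of
$$K\ge n^{(k-1/2)n}\,2^{-O(n\log\log n)}$$
CM strategies with $n$ states having the following property. Let Y be drawn uniformly from the family, and let X be any procedure, possibly randomized, which plays at most $t$ tournaments of any lengths. Then Y ever cooperates with probability at most $t/K$, and X identifies Y with probability at most $(t+1)/K$.

**Proof:** Take all the locks. Their number is $K=(N!)^F((N-1)!)^M$. By (1), we have $mN=n-O(m)$ and $\log N=\log n-O(\log\log n)$. Therefore
$$\log K\ge(M+F)\bigl(N\log N-O(N)\bigr)\ge\bigl(k-\tfrac12\bigr)n\log n-O(n\log\log n).$$

Fix the random choices of X, and consider the first $t$ tournaments it would play against an opponent who always defects. Against a lock, X plays these same tournaments until it sees a cooperation. By Lemma 4, each tournament opens at most one lock. So at most $t$ locks ever cooperate.

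Against all the other locks, X makes the same observations and names the same machine. The locks are pairwise inequivalent by Lemma 4, so this answer is right for at most one of them. Averaging over the random choices completes the proof. □

In the Prisoner's Dilemma, each lock has a finite-state optimal defense of value $T$: open it and then defect. An unopened lock pays at most $P$ per move. So the obstacle applies to earning more than $P$ as well as to naming the opponent.

## 5. COMBINING THE BOUNDS

Theorems 1 and 2 give the result announced in the introduction.

**Theorem 3.** Fix $k\ge2$. With resets and with $n$ known, the least worst-case number of tournaments needed to identify an $n$-state CM strategy is $n^{(k-1/2+o(1))n}$. So is the least worst-case number of moves. Both statements remain true for randomized procedures which need only succeed with probability 1/2.

We consider two ways of helping X. Call a strategy *strongly connected* if its starting configuration can be reached from every reachable configuration. This restriction is another of the remedies for irreversible moves proposed in [SWAR86]. Alternatively, X might be told the counter value, as the learner in [BRUY22] may be. Theorem 1 applies in both cases, and it remains sharp.

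**Theorem 4.** The lower bound on moves in Theorem 3 holds for strongly connected strategies. The lower bounds on both moves and tournaments hold for general CM strategies even if X sees the counter after every move.

**Proof:** For the first statement, replace ALL D by a defecting state which counts down to zero and then goes to the start state. Also let ALL C go to the start state on the move C. The terrain is acyclic, and the move D at a vertex with zero counter leads to the new state. So the modified locks are strongly connected.

A modified lock first cooperates only when the moves since its last visit to the start state open the original lock. By Lemma 4, each position in a tournament begins an opening word for at most one lock. Thus $t$ moves open at most $t$ modified locks.

Every opening word contains all $M$ rounds, so the shortest opening words have the same length for all keys. Such a word opens only its own modified lock, and hence the modified locks are pairwise inequivalent. The proof of Theorem 2 now applies, with $t$ counting moves.

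For the second statement, return to the original locks, reduce $N$ by two, and add a *decoy* with $2m$ defecting states. The decoy follows the terrain as a lock does, but accepts either C or D at each gate vertex. In place of a register it keeps one bit. This bit records whether the moves played in the current or most recent gate agree with $z^*$. At $\omega_s$ with zero counter, the bit decides between a promotion and a return to $\alpha_s$. The last promotion of the decoy leads to ALL D.

When a lock receives the wrong one of C and D in a gate, let it pass to the next vertex in the decoy. It can set the bit correctly, because the earlier moves in that gate are a prefix of its register. The opening words are unchanged by this redirection. On any given word, all the locks now have the same sequence of counter values, so the proof of Theorem 2 applies again. □

The upper and lower bounds still differ by a factor $2^{O(n\log\log n)}$. The loss in the lower bound comes from the polylogarithmic size of the terrain. We do not know whether the gap can be reduced to $2^{O(n)}$.

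## 6. REFERENCES

- [ANGL81] D. Angluin, A Note on the Number of Queries Needed to Identify Regular Languages, *Information and Control*, 51, 1981, pp. 76-87.
- [BEHR46] F. A. Behrend, On Sets of Integers Which Contain No Three Terms in Arithmetical Progression, *Proceedings of the National Academy of Sciences*, 32, 1946, pp. 331-332.
- [BOHM13] S. Böhm, S. Göller and P. Jančar, Equivalence of Deterministic One-Counter Automata is NL-complete, *Proceedings of STOC*, 2013. arXiv:1301.2181.
- [BRUY22] V. Bruyère, G. A. Pérez and G. Staquet, Learning Realtime One-Counter Automata, *Proceedings of TACAS*, 2022. arXiv:2110.09434.
- [CHIS19] D. Chistikov, W. Czerwiński, P. Hofman, M. Pilipczuk and M. Wehar, Shortest Paths in One-Counter Systems, *Logical Methods in Computer Science*, 15(1), 2019, pp. 19:1-19:28.
- [COPP06] D. Coppersmith and M. Elkin, Sparse Sourcewise and Pairwise Distance Preservers, *SIAM Journal on Discrete Mathematics*, 20, 2006, pp. 463-501.
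- [GROS77] J. L. Gross and T. W. Tucker, Generating All Graph Coverings by Permutation Voltage Assignments, *Discrete Mathematics*, 18, 1977, pp. 273-283.
- [MATH25] P. Mathew, V. Penelle and A. V. Sreejith, Learning Deterministic One-Counter Automata in Polynomial Time, 2025. arXiv:2503.04525.
- [MOOR56] E. F. Moore, Gedanken-Experiments on Sequential Machines, in *Automata Studies*, Princeton University Press, 1956, pp. 129-153.
- [SWAR86] C. Swart and D. Richards, *On the Inference of Strategies*, Computer Science Report TR-86-16, University of Virginia, 1986.
- [VASI73] M. P. Vasilevskii, Failure Diagnosis of Automata, *Cybernetics*, 9, 1973, pp. 653-665.
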